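# The Lasso Tradeoff Diagram for Cauchy and Other Stable Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yang, Bu and Su determined which pairs of power and false discovery proportion (FDP) the Lasso can attain under an i.i.d. Gaussian design. We show that their diagram extends to no other symmetric stable law, and we find its replacement for sparse problems. Throughout, the $n\times p$ design has i.i.d. symmetric $\alpha$-stable entries with $0<\alpha<2$ and unstandardized columns. The noise is Gaussian, and the penalty is deterministic but may depend on the true coefficients.

Suppose that the sparsity $k$ diverges, $k=o(p)$ and $p=O(n)$. When $(p/n)\log(p/k)$ has a finite positive limit, we obtain the complete diagram at all positive power levels. Full power with vanishing FDP is achievable if and only if $n\gg p\log(p/k)$. For the Cauchy design, the boundary has a closed form and is traced by equal effect sizes, which are the worst case for noiseless Gaussian designs.

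Under linear sparsity, the FDP at small power $u$ is at least of order $u\log(1/u)$, whereas the Gaussian boundary is exponentially small. Our constant is sharp for $\alpha\le1$. When $n/p$ is small, however, stable designs beat the Gaussian boundary at some power levels.

## 1 Introduction

Let $y=X\beta+z$, where $X\in\mathbb R^{n\times p}$ and $\beta$ has $k$ nonzero entries. The Lasso with penalty $\lambda>0$ is

$$\widehat\beta=\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1 .$$

We call $j$ a *signal* if $\beta_j\ne0$ and a *null* otherwise, and we call it *selected* if $\widehat\beta_j\neq0$. If $T$ signals and $V$ nulls are selected, the true positive proportion and the false discovery proportion are

$$\mathrm{TPP}=\frac Tk,\qquad \mathrm{FDP}=\frac{V}{\max(T+V,1)} .$$

A tradeoff diagram records the limits of this pair that can occur as the coefficients, noise level and penalty vary. It therefore separates the errors caused by weak signals or poor tuning from those forced by the design. This paper asks how much of the known diagram survives when the entries of the design have infinite variance.

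### 1.1 Prior Art and Our Contribution

For i.i.d. Gaussian designs with $n/p\to\delta$ and $k/p\to\epsilon$, Su, Bogdan and Candès [5] found the sharp lower boundary $q^\star$ of the diagram. Wang, Yang, Bu and Su [8] added the upper constraints and described the whole achievable region. A companion paper [9] showed that, without noise, widely different effect sizes give the best curve and equal effect sizes give the worst.

The simulations in [8, Appendix C] include a design with i.i.d. Cauchy entries. The authors report a diagram close to the Gaussian one, with a higher lower boundary, and attribute the difference to the greater difficulty of that design. Universality theorems for the Lasso, such as [3], assume finite moments and do not apply to it. Lecué and Mendelson [4] showed that spiky columns can defeat exact recovery by basis pursuit, but their results do not count false discoveries. We know of no earlier tradeoff diagram for a design with infinite variance.

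We find three departures from the Gaussian theory.

1. **The sample size requirement changes.** For $k\to\infty$, $k=o(p)$ and $p=O(n)$, the diagram is governed by $(p/n)\log(p/k)$. Consistent selection needs $n\gg p\log(p/k)$, however strong the signals are. For Gaussian designs with strong signals, $n$ of order $k\log p$ suffices [7].
2. **Equal effect sizes become optimal.** For the Cauchy design in this regime, they attain the whole lower boundary.
3. **Neither design is always better.** Under linear sparsity, stable designs are far worse at small power. For small $\delta$, there are also power levels at which they are far better.

The proofs use neither approximate message passing nor Gaussian comparison. We treat the null columns as random constraints on the residual and count the active ones by the subsampling argument of scenario optimization, due to Garatti and Campi [2]. We control the residual by uniform tail counts, in the spirit of the small-ball method [4]. The logarithm that results is related to the logarithmic dilation of Cauchy subspace embeddings [10]. The leave-one-out identities we use are standard.

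## 2 Main Results

Our working assumptions are as follows. Fix $0<\alpha<2$, and let $\xi$ be symmetric $\alpha$-stable, scaled so that $\mathbb P(|\xi|^\alpha>\nu)\sim1/\nu$ as $\nu\to\infty$. The entries of $X$ are i.i.d. copies of $n^{-1/\alpha}\xi$. Up to an immaterial constant factor, the case $\alpha=1$ is the Cauchy design of [8]. The noise $z\sim\mathcal N(0,\sigma^2I)$ is independent of $X$, with $\sigma\ge0$.

The parameters $\beta,\sigma,\lambda$ are deterministic. They may vary freely along a sequence of problems in which $n$, $k$ and $N:=p-k$ tend to infinity. Since the columns are in general position, the Lasso solution is almost surely unique [6].

For given dimensions $(n,p,k)$, a pair $(u,q)$ is *achievable* if some choice of $\beta,\sigma,\lambda$ gives $(\mathrm{TPP},\mathrm{FDP})\to(u,q)$ in probability. By a diagonal argument, the achievable pairs form a closed set. Unlike [8], we do not allow $\lambda$ to depend on the data.

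### 2.1 The Complete Diagram for Sparse Problems

The squared norm of a column converges in law to a positive stable variable $Q$ with $\mathbb Ee^{-\nu Q}=\exp(-\Gamma(1-\alpha/2)\nu^{\alpha/2})$. Put

$$M=Q^{-\alpha/2},\qquad F(t)=\mathbb P(M\le t),\qquad c(t)=\mathbb E\min(t,M)^2,\qquad 0\le t\le\infty .$$

Let $g$ be the largest convex function on $[0,1]$ with $g(F(t))\le c(t)$ for all $t$. Lemma A.1 shows that $g$ is continuous, that $g(u)\asymp u^2$, and that $g(u)\sim u^2$ as $u\to0$.

**Definition 2.1.** For $0<\Lambda<\infty$, let

$$\mathcal R_{\Lambda}=\Big\{(u,q):\ 0<u\le1,\quad \frac{\Lambda g(u)}{u+\Lambda g(u)}\le q\le1\Big\}.$$

**Theorem 1 (The complete diagram).** *Suppose that $k/p\to0$, $p=O(n)$ and $(p/n)\log(p/k)\to\Lambda\in(0,\infty)$.*

*(a) Every achievable pair with $u>0$ lies in $\mathcal R_\Lambda$.*

*(b) Every pair in $\mathcal R_\Lambda$ is achievable.*

**Corollary 2.2.** *Suppose that $k/p\to0$ and $p=O(n)$. The pair $(1,0)$ is achievable if and only if $(p/n)\log(p/k)\to0$. If $(p/n)\log(p/k)\to\infty$, every achievable pair with $u>0$ has $q=1$.*

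Write $\Phi$ and $\phi$ for the standard normal distribution function and density.

**Corollary 2.3.** *Let $\alpha=1$. For $0<u<1$ and $a=\Phi^{-1}((1+u)/2)$,*

$$g(u)=\frac2\pi\Big(u-2a\phi(a)+a^2(1-u)\Big),$$

*and $g(1)=2/\pi$. In the regime of Theorem 1, noiseless problems with equal effect sizes attain every point of the lower boundary with $u<1$.*

### 2.2 Counting False Discoveries

Theorem 1 follows from two estimates that also cover small power. Given a power level $u\in(0,1]$, possibly varying along the sequence, write

$$L=\log\frac{n}{uk}.$$

**Theorem 2 (Lower bound).** *Suppose that $p=O(n)$, $u=n^{-o(1)}$, $uk\to\infty$, $L\to\infty$ and*

$$v^\star:=\frac{Nk}{n}\,g(u)\,L\to\infty .$$

*Then for all $\beta,\sigma,\lambda$ and every fixed $\eta>0$,*

$$\mathbb P\big(uk\le T\le2uk,\ \ V\le(1-\eta)v^\star\big)\to0 .$$

**Theorem 3 (Exact asymptotics).** *Put $t_j=(|\beta_j|/\lambda)^{\alpha/2}$ and*

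$$u=\frac1k\sum_jF(t_j),\qquad m_0=\frac1n\sum_jc(t_j),\qquad v_0=N\big(m_0L+\mathbb E|z_1/\lambda|^\alpha\big).$$

*Suppose that $\max_jt_j=O(u)$, $uk\to\infty$, $L\to\infty$, $up/n\to0$ and $(\sigma/\lambda)^\alpha=O(m_0L)$.*

*(a) We have $T/(uk)\to1$ in probability and $\mathbb EV=O(pu\,e^{-\alpha L/2})$.*

*(b) Suppose also that $p=O(n)$ and $upL/n=O(1)$, and that either $\alpha\le1$ or $u$ is bounded away from zero. Then $V=O_{\mathbb P}(1+v_0)$. If $v_0\to\infty$, then $V/v_0\to1$ in probability.*

These formulas have a simple interpretation. A signal is selected with probability about $F(t_j)$, and $c(t_j)$ measures the part of its effect left in the residual. That part is spread over a range of magnitudes of logarithmic width about $L$. Each order of magnitude attracts about the same number of false discoveries.

### 2.3 Linear Sparsity

We now return to the regime of [8], where $n/p\to\delta\in(0,\infty)$ and $k/p\to\epsilon\in(0,1)$. Let $q_\alpha(u)$ be the infimum of the $q$ for which $(u,q)$ is achievable, with $\inf\emptyset=1$. For fixed $\delta$ and small $\epsilon u$, the Gaussian boundary satisfies

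$$q^\star(u)\le\frac{e^{-\delta/(4\epsilon u)}}{\epsilon u}; \tag{2.1}$$

see Appendix B. In the next statement, the limit in $p$ is always taken first.

**Corollary 2.4.**

*(a) Fix $\delta$ and $\epsilon$. As $u\to0$,*

$$q_\alpha(u)\ge(1-o(1))\,\frac{1-\epsilon}{\delta}\,u\log\frac1u .$$

*For $\alpha\le1$ the constant is sharp: with equal effects, no noise and a suitable penalty, $\mathrm{TPP}/u\to1$ and $\mathrm{FDP}/(u\log(1/u))\to(1-\epsilon)/\delta$ in probability.*

*(b) Fix $\delta$ and $u>0$. As $\epsilon\to0$, we have $q_\alpha(u)\to1$, whereas $q^\star(u)\to0$.*

*(c) Fix $\epsilon$, and let $\delta\to0$ with $u=\delta/\sqrt{\log(1/\delta)}$. Then $q^\star(u)\ge1-\epsilon-o(1)$. Under the stable design, equal effects, no noise and a suitable penalty give $\mathrm{TPP}/u\to1$ and $\mathrm{FDP}\to0$ in probability.*

By (a) and (2.1), the Gaussian diagram fails for every $\alpha<2$ and every $(\delta,\epsilon)$. By (c), the Gaussian boundary is not even a lower bound for stable designs in general. The advantage in (c) comes from unequal column norms, which confine the selection mostly to a small set of long columns.

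## 3 Proofs

By rescaling $\beta$ and $z$, we take $\lambda=1$. Put

$$w=\beta-\widehat\beta,\qquad r=y-X\widehat\beta=Xw+z,\qquad s=X^\top r\in\partial\|\widehat\beta\|_1 .$$

For the $j$th column $x_j$, put $Q_j=\|x_j\|^2$, $M_j=Q_j^{-\alpha/2}$ and $t_j=|\beta_j|^{\alpha/2}$. Let $F_n$ and $c_n$ be defined like $F$ and $c$, with $M_j$ in place of $M$.

For a vector $\theta$ of any length, write $[\theta]=n^{-1}\sum_i|\theta_i|^\alpha$. Let $\psi(a)=\mathbb P(a|\xi|^\alpha>1)$. If $x$ is a row or column of $X$ independent of $\theta$, stability gives

$$\mathbb P\big(|x^\top\theta|^\alpha>\nu\mid\theta\big)=\psi([\theta]/\nu). \tag{3.1}$$

The function $\psi$ is continuous and increasing, with $\psi(a)\le Ca$ and $\psi(a)\sim a$ as $a\to0$. Moreover,

$$\int_0^K\psi(1/\nu)\,d\nu=\mathbb E\min(|\xi|^\alpha,K)\sim\log K\qquad(K\to\infty). \tag{3.2}$$

Constants may depend on $\alpha$ and on the constants in the hypotheses.

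### 3.1 Proof of Part (a) of Theorem 1

We need three lemmas, all of which are used again for part (b).

Let $\widehat\beta^{(j)},r^{(j)},s^{(j)}$ belong to the Lasso with design $X_{-j}$ and response $y-\beta_jx_j$. They are independent of $x_j$. Put $f_j=x_j^\top r^{(j)}$ and $\Delta=\widehat\beta_{-j}-\widehat\beta^{(j)}$.

**Lemma 3.1.** *The following hold.*

*(i) Both $\|r-r^{(j)}\|$ and $\|X_{-j}\Delta\|$ are at most $|w_j|\|x_j\|$, and $(s_{-j}-s^{(j)})^\top\Delta\le Q_jw_j^2$.*

*(ii) We have $s_j=f_j+(1-\omega_j)Q_jw_j$, where $\omega_j=x_j^\top X_{-j}\Delta/(Q_jw_j)\in[0,1]$. If $w_j=0$, we set $\omega_j=0$.*

*(iii) If $|f_j|<1$, then $|w_j|\le|\beta_j|$. If in addition $j$ is selected, then $Q_j|w_j|\ge1-|f_j|$, so $j$ is a signal.*

*Proof.* The vectors $r-r^{(j)}$ and $X_{-j}\Delta$ sum to $w_jx_j$. Their inner product is $(s_{-j}-s^{(j)})^\top\Delta$, which is nonnegative term by term because the subdifferential is monotone. Expanding the squared norm of their sum gives (i).

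It also follows that $0\le w_jx_j^\top X_{-j}\Delta\le Q_jw_j^2$. Taking the inner product of the sum with $x_j$ gives (ii).

If $j$ is not selected, then $w_j=\beta_j$. If $j$ is selected and $|f_j|<1$, then (ii) shows that $w_j$ has the sign $s_j$ of $\widehat\beta_j$ and that $Q_j|w_j|\ge1-|f_j|$. Since $\beta_j=w_j+\widehat\beta_j$, this proves (iii). ∎

The next lemma says that the fraction of selected nulls matches the probability that a fresh column violates the dual constraint. It is an instance of the principle in [2], and we include a proof.

**Lemma 3.2.** *For every fixed $\eta\in(0,1)$, we have $|V-N\psi([r])|\le\eta V+O_{\mathbb P}(1)$.*

*Proof.* The response does not involve the null columns. Let $(V_N,r_N)$ refer to the problem with $N$ nulls, and consider the event that the last $\ell$ nulls are not selected. By the optimality conditions and uniqueness, this is the event that $|x_j^\top r_{N-\ell}|\le1$ for those $\ell$ columns. On it, $(V_N,r_N)=(V_{N-\ell},r_{N-\ell})$.

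Given $(V_N,r_N)$, the selected nulls form a uniformly random subset of size $V_N$. Together with (3.1), this gives, for every measurable set $B$,

$$\mathbb E\Big[1_B(V_N,r_N)\prod_{i=0}^{\ell-1}\Big(1-\frac{V_N}{N-i}\Big)_+\Big]=\mathbb E\Big[1_B(V_{N-\ell},r_{N-\ell})\big(1-\psi([r_{N-\ell}])\big)^\ell\Big]. \tag{3.3}$$

Take $\ell=\lceil\eta N/4\rceil$, which is at most $\eta N/3$ for large $N$. We use the inequality $(1-a)/(1-b)\le e^{-(a-b)}$ for $0\le b<a\le1$.

First let $B=\{V\le v,\ N\psi([r])\ge(1+\eta)v\}$. We may assume that $(1+\eta)v\le N$, since otherwise $B$ is empty. Then (3.3) yields

$$\mathbb P(B)\le\Big(\frac{1-(1+\eta)v/N}{1-v/(N-\ell)}\Big)^{\ell}\le e^{-\eta^2v/8}.$$

Next let $B'=\{V\ge v,\ N\psi([r])\le(1-\eta)v\}$ with $v\le N$. Applying (3.3) with $N+\ell$ in place of $N$ yields

$$\mathbb P(B')\le\Big(\frac{1-v/(N+\ell)}{1-(1-\eta)v/N}\Big)^{\ell}\le e^{-\eta^2v/8}.$$

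Summing these bounds over all integers $v$ above a large constant proves the lemma. ∎

Let $P$ be the law of a pair $(x,z_1)$ consisting of a row and its noise, and let $P_n$ be the empirical law of the $n$ such pairs. Put $h(D)=D\log(e(n+p)/D)$.

**Lemma 3.3.** *Fix $\eta>0$ and let $D_0\to\infty$. With probability tending to one,*

$$|P_n(A)-P(A)|\le\eta P(A)+C_\eta h(D)/n$$

*simultaneously for all integers $D\in[D_0,p]$ and all sets*

$$A=\{|x^\top(a\beta-b)+az_1|^\alpha>\nu\},\qquad a\in\{0,1\},\quad\|b\|_0\le D,\quad\nu>0 .$$

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis [1, Theorem 5.1]. Suppose that a class cuts out at most $S$ subsets of any $2n$ points. Then, with probability at least $1-8Se^{-H/4}$, every member $A$ satisfies

$$P(A)-P_n(A)\le\sqrt{P(A)H/n},\qquad P_n(A)-P(A)\le\sqrt{P_n(A)H/n}.$$

For a fixed support of $b$, our sets are unions of two homogeneous half-spaces in the $D+2$ features consisting of those coordinates of $x$, the variable $x^\top\beta+z_1$, and a constant. There are at most $e^{h(D)}$ supports, so Sauer's lemma gives $\log S\le Ch(D)$.

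Take $H$ to be a large multiple of $h(D)$. The failure probability is then at most $8e^{-D}$, which we sum over $D\ge D_0$. The arithmetic–geometric mean inequality finishes the proof. ∎

*Proof of Theorem 2.* Let $\mathcal E$ be the event in the theorem, with $\eta<1$. Suppose the theorem fails, and pass to a subsequence along which $\mathbb P(\mathcal E)$ is bounded away from zero and $u$ converges. The bounds below hold on $\mathcal E$ outside an event of probability $o(1)$.

*Step 1: few false discoveries force $w$ to be small.* Since $g(u)\le Cu^2$,

$$v^\star/N\le CuLe^{-L}=o(u).$$

Lemma 3.2 and $\psi(a)\sim a$ therefore give

$$[r]\le(1-\eta/2)\,v^\star/N. \tag{3.4}$$

The vector $\widehat\beta$ has at most $D=\min(p,\lceil2uk+v^\star\rceil)$ nonzero entries. As $p=O(n)$, we have $uk\le D\le CukL$. Hence $h=h(D)$ satisfies $\log(n/h)\sim L$.

Put $m=[w]$. A symmetric stable law is unimodal, so adding independent noise cannot decrease its two-sided tails. Thus $P(|x^\top w+z_1|^\alpha>\nu)\ge\psi(m/\nu)$. For any fixed $\gamma>0$, Lemma 3.3 and (3.2) give

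$$[r]\ge\int_0^{mn/h}\Big((1-\gamma)\psi(m/\nu)-C_\gamma\frac hn\Big)d\nu\ge(1-\gamma-o(1))\,mL .$$

Comparing this with (3.4), we obtain

$$\sum_j|w_j|^\alpha\le(1-\eta/3)\,k\,g(u). \tag{3.5}$$

*Step 2: most signals feel little interference.* Fix a small $\gamma>0$, and call a signal *exceptional* if $|f_j|>\gamma$. We claim that there are only $o(uk)$ exceptional signals.

By (3.5), at most $Ckn^{-\alpha/8}$ signals have $|w_j|^\alpha>n^{\alpha/8}$. By Lemma A.1, the expected number with $M_j<n^{-\alpha/8}$ obeys the same bound. Both counts are $o(uk)$ because $u=n^{-o(1)}$.

For each remaining signal, Hölder's inequality and Lemma 3.1(i) give

$$[r-r^{(j)}]\le(Q_jw_j^2/n)^{\alpha/2}\le n^{-\alpha/4}.$$

Hence $[r^{(j)}]\le a_1:=2v^\star/N+2n^{-\alpha/4}=o(u)$. By (3.1), the expected number of signals with both $[r^{(j)}]\le a_1$ and $|f_j|>\gamma$ is at most $k\psi(a_1/\gamma^\alpha)=o(uk)$. Markov's inequality proves the claim.

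*Step 3: power forces $w$ to be large.* Put $\kappa=(1-\gamma)^{\alpha/2}$ and $t_j'=t_j/\kappa$. By Lemma 3.1(iii), a selected nonexceptional signal has $M_j\le t_j'$ and $|w_j|^\alpha\ge\kappa^2M_j^2$. An unselected signal has $w_j=\beta_j$. Thus every nonexceptional signal satisfies

$$|w_j|^\alpha\ge\kappa^2\min(t_j',M_j)^2. \tag{3.6}$$

Moreover, $\#\{j:M_j\le t_j'\}\ge(1-o(1))uk$ with probability bounded away from zero. This count is a sum of independent indicators, so Chebyshev's inequality forces

$$\sum_jF_n(t_j')\ge(1-o(1))uk .$$

By Lemma A.1(iii), there is a constant $K$ such that

$$Y=\sum_j\min\big(t_j',M_j,\sqrt{Ku}\big)^2$$

has mean at least $(1-\gamma)kg(u)$. Its summands are independent and bounded by $Ku$, and $uk\to\infty$. Therefore $Y/\mathbb EY\to1$ in probability.

The exceptional signals contribute at most $Ku\cdot o(uk)=o(kg(u))$ to $Y$. So (3.6) gives

$$\sum_j|w_j|^\alpha\ge\kappa^2(1-\gamma-o(1))\,k\,g(u).$$

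For small $\gamma$, this contradicts (3.5). ∎

*Proof of Theorem 1(a).* Let $(u,q)$ be achievable with $u>0$, and apply Theorem 2 at a fixed level $u'\in(u/2,u)$. The hypotheses imply that $p/n\to0$ and $NL/n\to\Lambda$, so $v^\star/k\to\Lambda g(u')$. The event $u'k\le T\le2u'k$ has probability tending to one. Hence

$$q\ge\frac{\Lambda g(u')}{u+\Lambda g(u')},$$

and we let $u'\uparrow u$. ∎

### 3.2 Proof of Part (b) of Theorem 1

We first work under the common hypotheses of Theorem 3. Put $\tau=\max_j|\beta_j|$ and $\zeta=uk/n=e^{-L}$. The bounds $F(t)\le Ct$ and $c(t)\le t^2$, together with Jensen's inequality for $g$, give

$$\tau\asymp u^{2/\alpha},\qquad m_0\asymp u\zeta .$$

The noise assumption gives

$$n\sigma^2\le C\tau uk\,\zeta^{2/\alpha-1}L^{2/\alpha}=o(\tau uk/L). \tag{3.7}$$

We compare the Lasso with the estimator it would equal if the columns were orthogonal and there were no noise. Let $\operatorname{soft}(a)=\operatorname{sign}(a)(|a|-1)_+$, and define

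$$\widetilde\beta_j=\operatorname{soft}(Q_j\beta_j)/Q_j,\qquad\widetilde w=\beta-\widetilde\beta,\qquad\widetilde s_j=Q_j\widetilde w_j,\qquad d=\widetilde\beta-\widehat\beta .$$

With $I_j=s_j-Q_jw_j$, the optimality conditions read

$$Q_j\widehat\beta_j=\operatorname{soft}(Q_j\beta_j+I_j).$$

In particular, $|s_j-\widetilde s_j|\le|I_j|$ and $Q_j|d_j|\le|I_j|$.

**Lemma 3.4.** *We have $\mathbb E\|r\|^2\le C\tau uk$. For fixed $\eta\in(0,1)$, uniformly in $j$,*

$$\mathbb P(|f_j|>\eta)\le C_\eta u\zeta^{\alpha/2},\qquad\mathbb P(|I_j|>\eta)=o(u).$$

*Proof.* Let $J$ be the set of signals with $\tau Q_j>1$, and put $y'=z+\sum_{j\notin J}\beta_jx_j$. Then

$$\|r\|^2\le\|r\|^2+\|\widehat\beta\|_1=r^\top y\le\tau|J|+\|r\|\,\|y'\| .$$

Hence $\|r\|^2\le2\tau|J|+\|y'\|^2$. By Lemma A.1, symmetry and (3.7),

$$\mathbb E|J|\le Cuk,\qquad\mathbb E\|y'\|^2\le n\sigma^2+k\tau^2\,\mathbb E[Q_1;Q_1\le1/\tau]\le C\tau uk .$$

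This proves the first bound. Jensen's inequality then gives $\mathbb E[r]\le Cu\zeta^{\alpha/2}$. The same bounds hold after deleting one or two variables, so (3.1) gives the bound on $f_j$. That bound also holds in the problem with one variable deleted.

For the last bound, fix $K\ge1$ and put $\gamma=\eta/(8K^{3/2})$. Define

$$B=\{l\ne j:\ \tau Q_l>\gamma^2\ \text{ or }\ |s_l^{(j)}|>1/2\},$$

which is independent of $x_j$. Apply Lemma 3.1(ii) and (iii) in the problem without $j$. If $\tau Q_l\le\gamma^2$ and $|s_l^{(j)}|>1/2$, they show that the analogue of $f_l$ exceeds $1/4$ in absolute value. Therefore $\mathbb E|B|\le C_\gamma pu=o(n)$.

For $l\notin B$ we have $\widehat\beta_l^{(j)}=0$, and so $(s_l-s_l^{(j)})\Delta_l\ge|\Delta_l|/2$. Lemma 3.1(i) now gives $\|\Delta_{B^c}\|_1\le2Q_jw_j^2$. If $\Pi_B$ is the projection onto the span of the columns in $B$, then

$$|x_j^\top X_{-j}\Delta|\le\|\Pi_Bx_j\|\,|w_j|\,\|x_j\|+\|x_j\|\,\gamma\tau^{-1/2}\cdot2Q_jw_j^2 .$$

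When $|f_j|\le\eta/2$, we have $|w_j|\le\tau$. Since $I_j=f_j-\omega_jQ_jw_j$, it follows that

$$|I_j|\le\eta/2+\omega_j\tau Q_j,\qquad\omega_j\le\frac{\|\Pi_Bx_j\|}{\|x_j\|}+2\gamma\sqrt{\tau Q_j}.$$

Thus $|I_j|>\eta$ requires one of three events:

- $|f_j|>\eta/2$, which has probability $o(u)$;
- $\tau Q_j>K$, which has probability at most $CuK^{-\alpha/2}$;
- $\tau Q_j>\eta/2$ and $\|\Pi_Bx_j\|/\|x_j\|>\eta/(4K)$.

Given $Q_j$, the law of $x_j$ is invariant under signed permutations, so

$$\mathbb E\big[x_jx_j^\top/Q_j\mid Q_j\big]=I/n. \tag{3.8}$$

By Markov's inequality, the third event has probability at most $C_{\eta,K}\,u\,\mathbb E|B|/n=o(u)$. Letting $K\to\infty$ completes the proof. ∎

*Proof of Theorem 3(a).* A selected null has $|f_j|\ge1$, so Lemma 3.4 gives the bound on $\mathbb EV$.

The count $\widetilde T=\|\widetilde\beta\|_0=\#\{j:M_j<t_j\}$ is a sum of independent indicators with mean $(1+o(1))uk$. Hence $\widetilde T/(uk)\to1$ in probability.

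The two estimators can disagree about selecting a signal $j$ only if $|I_j|>\eta$ or $|Q_j|\beta_j|-1|\le\eta$. The first event has probability $o(u)$. The second has probability

$$F_n\big(t_j(1-\eta)^{-\alpha/2}\big)-F_n\big(t_j(1+\eta)^{-\alpha/2}\big).$$

By Lemma A.1, $F(t)/t$ is uniformly continuous on bounded intervals. So this probability divided by $u$ tends to zero, uniformly in $j$, as $n\to\infty$ and then $\eta\to0$. Thus $\mathbb E|T-\widetilde T|=o(uk)$. ∎

For part (b) of Theorem 3, we also need to approximate the magnitudes of the coefficients.

**Lemma 3.5.** *We have $\mathbb E\|d\|_1=o(k\tau)$ and $\mathbb E\|Xd\|^2\le n\sigma^2+3k\tau p/n$.*

*Proof.* Put $\widetilde r=X\widetilde w$. Optimality of $\widehat\beta$ and the inequality $\frac12\|r\|^2\ge s^\top\widetilde w-\frac12\|\widetilde r\|^2$ give

$$\|\widehat\beta\|_1-\|\widetilde\beta\|_1\le\tfrac12\|\widetilde r+z\|^2+\tfrac12\|\widetilde r\|^2-s^\top\widetilde w .$$

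The vectors $\widetilde w_jx_j$ are independent, symmetric and bounded, so $\mathbb E\|\widetilde r\|^2=\mathbb E\,\widetilde s^\top\widetilde w$. By (3.7) and Lemma 3.4, the right side has expectation at most

$$\tfrac12n\sigma^2+\tau\sum_{\beta_j\ne0}\mathbb E\min(2,|I_j|)=o(k\tau).$$

For each coordinate,

$$|d_j|\le|\widehat\beta_j|-|\widetilde\beta_j|+2\min(|\widetilde\beta_j|,|d_j|).$$

The minimum vanishes unless $j$ is a signal with $1/Q_j<\tau$. In that case it is at most $\tau\min(1,|I_j|)$. Summing proves the first claim.

For the second claim, let $\Pi_j$ project onto the span of all columns other than $x_j$. Put

$$\omega_j'=\|\Pi_jx_j\|^2/Q_j,\qquad\theta=\sum_j\widetilde w_j(I-\Pi_j)x_j .$$

Then $x_j^\top\theta=(1-\omega_j')\widetilde s_j$, so $\theta$ is feasible for the dual of the Lasso. The objective at $\widetilde\beta$ exceeds its minimum by at least $\frac12\|Xd\|^2$, and by at most the duality gap. Thus

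$$\tfrac12\|Xd\|^2\le\tfrac12\|y-X\widetilde\beta-\theta\|^2+\|\widetilde\beta\|_1-\theta^\top X\widetilde\beta=\tfrac12\Big\|z+\sum_j\widetilde w_j\Pi_jx_j\Big\|^2+\sum_j\omega_j'|\widetilde\beta_j| .$$

Reversing the sign of $x_j$ reverses $\widetilde w_j\Pi_jx_j$ and leaves the other summands unchanged. Hence the cross terms have mean zero. Finally, (3.8) gives $\mathbb E[\omega_j'\mid Q_j]\le p/n$, and both $Q_j\widetilde w_j^2$ and $|\widetilde\beta_j|$ are at most $\tau$. ∎

*Proof of Theorem 3(b).* Let $D$ be the larger of $\lceil uk\rceil$ and the size of the union of the supports of $\widehat\beta$ and $\widetilde\beta$. Put $\rho=D/(uk)\ge1$ and $h=h(D)$. Since $p=O(n)$,

$$h/n\le C\rho\zeta L .$$

We write $o_{\mathbb P}(\rho)$ for $\rho\cdot o_{\mathbb P}(1)$. We will use the elementary inequality

$$\big||a+b|^\alpha-|a|^\alpha-|b|^\alpha\big|\le4|ab|^{\alpha/2}. \tag{3.9}$$

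To see it, take $|a|\ge|b|$ and note that $||a+b|^\alpha-|a|^\alpha|\le|2ab+b^2|^{\alpha/2}$.

*Step 1: the error $w$.* We claim that $[d]=m_0\,o_{\mathbb P}(\rho)$. For $\alpha\le1$, this follows from Lemma 3.5 and Hölder's inequality $n[d]\le D^{1-\alpha}\|d\|_1^\alpha$.

For $\alpha>1$ we have $u\asymp1$, and hence $p/n=O(1/L)$. In particular, $h\le h(p)=o(n)$. Lemma 3.5 and (3.7) give $\|Xd\|^2/n=O_{\mathbb P}(\zeta/L)$.

If $d\ne0$, choose $\nu$ so that $\psi([d]/\nu)$ is a large constant multiple of $h/n$. Then $\nu\ge[d]n/(Ch)$. By Lemma 3.3 with $a=0$, at least $h$ rows satisfy $|(Xd)_i|^\alpha>\nu$. Hence $\|Xd\|^2\ge h\nu^{2/\alpha}$, and

$$[d]\le C(h/n)^{1-\alpha/2}\big(\|Xd\|^2/n\big)^{\alpha/2}=\rho\,\zeta\,O_{\mathbb P}(L^{1-\alpha}).$$

This proves the claim.

By Chebyshev's inequality and Lemma A.1,

$$[\widetilde w]=n^{-1}\sum_j\min(t_j,M_j)^2=(1+o_{\mathbb P}(1))m_0 .$$

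Since $w=\widetilde w+d$, inequality (3.9) and Cauchy–Schwarz give

$$m:=[w]=m_0(1+o_{\mathbb P}(\rho)). \tag{3.10}$$

*Step 2: the residual $r$.* Truncate at $\nu_0=uL^{-\alpha/2}$. By Lemma 3.4,

$$\frac1n\sum_i(|r_i|^\alpha-\nu_0)_+\le\nu_0^{1-2/\alpha}\frac{\|r\|^2}n=O_{\mathbb P}(m_0L^{1-\alpha/2}).$$

Also $\nu_0h/n\le C\rho m_0L^{1-\alpha/2}$. Integrating Lemma 3.3 over $\nu\in(0,\nu_0)$ therefore gives

$$[r]=(1+o_{\mathbb P}(1))H(m)+m_0L\,o_{\mathbb P}(\rho), \tag{3.11}$$

where $H(a)=\mathbb E\min(|a^{1/\alpha}\xi+z_1|^\alpha,\nu_0)$ and $\xi$ is independent of $z_1$.

By (3.9), $H(a)$ differs from $\mathbb E\min(a|\xi|^\alpha+|z_1|^\alpha,\nu_0)$ by $O(\sqrt{a\,m_0L})$. Moreover, $\log(\nu_0/m_0)\sim L$ and $\sigma^\alpha=o(\nu_0)$. Using (3.2), we obtain

$$H(a)\le C\max(a,m_0)L\quad\text{for all }a,\qquad H(a)\sim m_0L+\mathbb E|z_1|^\alpha\quad\text{if }a\sim m_0. \tag{3.12}$$

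*Step 3: closing the estimate.* The hypothesis $upL/n=O(1)$ gives $Nm_0L=O(uk)$. Lemma 3.2 and (3.10)–(3.12) then yield

$$V/(uk)\le O_{\mathbb P}(1)+o_{\mathbb P}(\rho).$$

Since $D\le\lceil uk\rceil+T+\widetilde T+V$, part (a) of Theorem 3 gives $\rho\le O_{\mathbb P}(1)+o_{\mathbb P}(\rho)$. Hence $\rho=O_{\mathbb P}(1)$.

Substituting this back into (3.10)–(3.12) shows that $[r]=(1+o_{\mathbb P}(1))v_0/N$. As $v_0/N\to0$, Lemma 3.2 and $\psi(a)\sim a$ prove both conclusions. ∎

*Proof of Theorem 1(b).* The point $(u,g(u))$ belongs to the convex hull of the compact curve $\{(F(t),c(t)):0\le t\le\infty\}$. It can therefore be approximated by finite convex combinations $(u',c')$ of points with $0<t<\infty$. Assign the corresponding magnitudes $t^{2/\alpha}$ to the corresponding fractions of the signals.

For a fixed $\chi\ge0$, choose $\sigma$ so that $\mathbb E|z_1|^\alpha=\chi kL/n$. All hypotheses of Theorem 3 hold, and so

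$$T/k\to u',\qquad V/k\to\Lambda(c'+\chi)$$

in probability. As $(u',c')$ and $\chi$ vary, the resulting pairs $(\mathrm{TPP},\mathrm{FDP})$ approximate every point of $\mathcal R_\Lambda$. The achievable set is closed, which completes the proof. ∎

### 3.3 Proofs of the Corollaries

*Proof of Corollary 2.2.* Suppose that $(p/n)\log(p/k)\to0$. Take equal effects with a fixed $t$ and no noise. Theorem 3 gives $T/k\to F(t)$ and $V=o_{\mathbb P}(k)$. Letting $t\to\infty$ shows that $(1,0)$ is achievable.

Otherwise, pass to a subsequence with limit $\Lambda\in(0,\infty]$. The proof of Theorem 1(a) then gives $q>0$ whenever $u>0$. If $\Lambda=\infty$, then $v^\star/k\to\infty$, and the same proof gives $q=1$. ∎

*Proof of Corollary 2.3.* For $\alpha=1$, the Laplace transform identifies $Q$ with $\pi/(2Z^2)$, where $Z\sim\mathcal N(0,1)$. Thus $M=\sqrt{2/\pi}\,|Z|$. Taking $t=\sqrt{2/\pi}\,a$ gives

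$$F(t)=2\Phi(a)-1,\qquad c(t)=\tfrac2\pi\,\mathbb E\min(a^2,Z^2).$$

The second expression is the stated formula. Its derivative with respect to $u=F(t)$ is

$$\frac4\pi\,\frac{a\Phi(-a)}{\phi(a)}=\frac4\pi\int_0^\infty e^{-\nu-\nu^2/(2a^2)}\,d\nu,$$

which increases with $a$. Hence $c\circ F^{-1}$ is convex and equals $g$. By Theorem 3, equal effects attain the boundary. ∎

*Proof of Corollary 2.4.* Theorems 2 and 3 allow all parameters to vary. If one of the iterated-limit assertions failed, we could choose $p$ sufficiently large at each value of the outer parameter and obtain a single sequence contradicting them. In applying Theorem 2, we use a level $(1-o(1))u$ just below the limiting power. It remains to evaluate the formulas.

In (a), we have $L\sim\log(1/u)$ and $g(u)\sim u^2$. Therefore

$$\frac{v^\star}{uk}\sim\frac{1-\epsilon}{\delta}\,u\log\frac1u\to0,$$

which gives the lower bound. For equal effects with $t=F^{-1}(u)$ and no noise, $v_0\sim v^\star$. So Theorem 3 gives sharpness when $\alpha\le1$.

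In (b), we have $L\to\infty$, and hence $v^\star/(uk)\to\infty$. The Gaussian assertion follows from (2.1).

In (c), take $t=F^{-1}(u)$ and no noise. Then $up/n\to0$ and $L\to\infty$. Theorem 3(a) gives $T/(uk)\to1$ and $\mathbb EV/(uk)=O(e^{-\alpha L/2}/\epsilon)\to0$. The Gaussian assertion is proved in Appendix B. ∎

## 4 Numerical Illustration

The table evaluates the limiting formulas for the Cauchy design with $\Lambda=1$ and no noise. It is not a simulation. The last row takes a fraction $u$ of the effects very strong and the rest very weak, the type of configuration that attains the Gaussian boundary in [5]. By Theorem 3, its FDP approaches $2\Lambda/(\pi+2\Lambda)$ at every power level.

| Power $u$ | 0.1 | 0.25 | 0.5 | 0.75 | $\to1$ |
|---|---|---|---|---|---|
| FDP, equal effects | 0.09 | 0.18 | 0.28 | 0.34 | 0.39 |
| FDP, strong and weak effects | 0.39 | 0.39 | 0.39 | 0.39 | 0.39 |

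Convexity gives $c(t)\le(2/\pi)F(t)$, so the last row is the worst among the noiseless configurations covered by Theorem 3 in this regime. The reason is that a very strong signal is selected even when its column is short, and it then incurs the large shrinkage $\lambda/Q_j$. With equal effects, the Lasso obtains its power from the long columns, where shrinkage is small.

## 5 Conclusions and Future Works

The Gaussian tradeoff diagram cannot be extended to any other symmetric stable design. For sparse problems with $p=O(n)$, it is replaced by the region $\mathcal R_\Lambda$, whose boundary depends on the dimensions only through $(p/n)\log(p/k)$.

Several questions remain open. At fixed $(\delta,\epsilon)$, we have a lower bound near zero power, sharp for $\alpha\le1$, but not the whole diagram. Our lower bounds extend by a union bound to a penalty chosen from a deterministic grid of bounded size, but we have not proved them uniformly over the entire path. Finally, standardizing the columns changes the problem, and it would be useful to know its diagram.

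## Appendices

### A Basic Lemmas

**Lemma A.1.**

*(i) We have $F(t)\sim t$ as $t\to0$, and $F_n/F\to1$ uniformly on $(0,\infty)$. Also, $c_n/c\to1$ uniformly on bounded subsets of $(0,\infty)$. For large $n$,*

$$F_n(t)\le Ct,\qquad\mathbb E[Q_1;Q_1\le\nu]\le C\nu^{1-\alpha/2}.$$

*(ii) The function $g$ is continuous and nondecreasing, with $g(u)\asymp u^2$ on $(0,1]$ and $g(u)\sim u^2$ as $u\to0$.*

*(iii) Suppose that $u\in(0,1]$ converges and that $k^{-1}\sum_{j=1}^kF_n(t_j)\ge(1-o(1))u$. For every $\gamma>0$ there is a constant $K$ such that, eventually,*

$$\frac1k\sum_{j=1}^kc_n\big(\min(t_j,\sqrt{Ku})\big)\ge(1-\gamma)g(u).$$

*Proof.* (i) We have $n\mathbb P(X_{11}^2>\nu)\le C\nu^{-\alpha/2}$, and the left side converges to $\nu^{-\alpha/2}$. Dominated convergence gives the stated Laplace transform for the limit of $Q_1$. This positive stable law has a positive density on $(0,\infty)$ and finite negative moments. Hence $F$ is continuous and strictly increasing, $c(\infty)<\infty$, and $F_n\to F$ uniformly.

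For small $t$, put $Y_i=t^{2/\alpha}X_{i1}^2$, so that $F_n(t)=\mathbb P(\sum_iY_i\ge1)$. Considering the largest summand gives

$$F_n(t)\ge(1-o(1))t-Ct^2 .$$

If the sum is at least $1$ and every summand is at most $1-\eta$, then $\sum_{i\ne l}\min(Y_i,1)\min(Y_l,1)\ge\eta$. Since $n\mathbb E\min(Y_1,1)\le Ct$, Markov's inequality gives

$$F_n(t)\le\big((1-\eta)^{-\alpha/2}+o(1)\big)t+Ct^2/\eta .$$

The $o(1)$ terms are uniform for $t\le1$. Thus $F_n(t)/t\to1$ as $n\to\infty$ and $t\to0$ jointly. Together with uniform convergence, this proves the assertions about $F$ and $F_n$. The remaining assertions follow from

$$c_n(t)=\int_0^t2a(1-F_n(a))\,da,\qquad\mathbb P(Q_1>\nu)\le C\nu^{-\alpha/2}.$$

(ii) The convex envelope of a continuous function on $[0,1]$ is continuous. Since $g$ is nonnegative, convex and zero at the origin, it is nondecreasing. The ratio $c/F^2$ extends to a positive continuous function on $[0,\infty]$, with value $1$ at zero. This gives $g(u)\asymp u^2$ and $g(u)\le(1+o(1))u^2$.

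As $u\to0$, uniformly in $t$,

$$c\big(\min(t,\sqrt{2u})\big)\ge(1-o(1))\big(2uF(t)-u^2\big). \tag{A.1}$$

Indeed, for $t\le\sqrt{2u}$ the left side is $(1+o(1))F(t)^2$, and for larger $t$ it is $(1+o(1))2u$. The right side is an affine function of $F(t)$ lying below $c(t)$. Therefore $g(u)\ge(1-o(1))u^2$.

(iii) By (i), we may replace $F_n$ and $c_n$ by $F$ and $c$. If $u\to0$, take $K=2$ and average (A.1). If $u$ has a positive limit, use

$$c\big(\min(t,\sqrt{Ku})\big)\ge g(F(t))-\mathbb E(M^2-Ku)_+ .$$

The claim follows from Jensen's inequality and the continuity and monotonicity of $g$, on taking $K$ large. ∎

### B The Gaussian Boundary

For $t>0$, put $a=2\Phi(-t)$ and $G(t)=\mathbb E(|Z|-t)_+^2\le1$. After rearranging its defining equation in [5] or [8, Appendix A], the Gaussian boundary is

$$q^\star(u)=\frac{(1-\epsilon)a}{(1-\epsilon)a+\epsilon u},$$

evaluated at the largest positive root $t$ of

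$$\delta=G(t)+\epsilon\,\frac{u-a}{1-a}\,\big(1+t^2-G(t)\big). \tag{B.1}$$

*Proof of (2.1).* The right side of (B.1) is at most $G(t)+\epsilon u(1+t^2)$. For small $\epsilon u$, it is therefore less than $\delta$ at $t=\sqrt{\delta/(2\epsilon u)}$. It tends to infinity with $t$, so the largest root exceeds this value. Now use $q^\star(u)\le a/(\epsilon u)$ and $a\le e^{-t^2/2}$. ∎

*Proof of the Gaussian assertion in Corollary 2.4(c).* If $a\ge u$ at the root, then $q^\star(u)\ge1-\epsilon$. Otherwise both terms on the right of (B.1) are nonnegative. The first gives $G(t)\le\delta$, and hence $t^2\ge(2-o(1))\log(1/\delta)$. The second gives

$$u-a\le\frac{\delta}{\epsilon t^2}=o(u).$$

Thus $a/u\to1$, and $q^\star(u)\ge1-\epsilon-o(1)$ in both cases. ∎
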